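\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\nul}{null}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{On the Worst-Case Error Bound Exponent for Rank-Constrained Affine Matrix Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many low-rank models ask for an $m\times n$ matrix of rank at most $r$ that satisfies $l$ linear equations. Chen, Sun and Zhang proved a H\"olderian error bound for this problem with an exponent of order $9^{-n(m+n-r)}$. This paper determines how the best exponent valid for all data depends on the four parameters. For $m\ge n\ge 2r$ and $l\ge 3r$, it equals $(2\nu/\kappa)^{-\Theta(\kappa)}$, where $\kappa=\min\{l^2/r^2,\,l,\,rn\}$ and $\nu=\min\{l,\,rm\}$. In particular, for $3r\le l\le r^2$ it equals $(2r^2/l)^{-\Theta(l^2/r^2)}$, so it is only polynomially small when the number of equations is proportional to the rank. For $l\le r$ it is exactly $1/4$. The only assumption on the data is feasibility.
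\end{abstract}

\section{Introduction}

Let $m\ge n>r\ge1$, let $\cA:\R^{m\times n}\to\R^l$ be linear, and let $b\in\R^l$. The set
\begin{equation}\label{eq:S}
\cS=\{X\in\R^{m\times n}\mid \cA(X)=b,\ \rank(X)\le r\}
\end{equation}
is the feasible region of matrix sensing, matrix completion and related problems \cite{RFP}. An algorithm for such a problem cannot evaluate its distance to $\cS$, but it can evaluate the residual
\[
f(X):=\sum_{i=r+1}^n\sigma_i^2(X)+\frac12\|\cA(X)-b\|^2 .
\]
Error bounds convert the second quantity into the first \cite{Pang}. We call $\tau>0$ \emph{valid} for $(\cA,b)$ if for every compact set $\cK$ there is $c>0$ with
\begin{equation}\label{eq:EB}
c\cdot\dist(X,\cS)\le f(X)^\tau\quad\text{for all }X\in\cK .
\end{equation}
A larger exponent gives a stronger statement. Let $\tau^*=\tau^*(m,n,r,l)$ be the supremum of the exponents that are valid for every $(\cA,b)$ with $\cS\ne\emptyset$.

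One line of earlier work obtains good exponents under additional hypotheses. Lipschitzian bounds for rank-constrained sets hold under calmness conditions \cite{BiPan,QPL}. Kurdyka--{\L}ojasiewicz exponents have been computed for matrix factorization and for matrix sensing under isometry assumptions \cite{JO,ERA}. These results do not cover an arbitrary map $\cA$.

A second line uses effective {\L}ojasiewicz inequalities, which need no such hypotheses \cite{DK,KS,BM}. The closest work is that of Chen, Sun and Zhang \cite[Proposition 3.6]{CSZ}. Building on \cite{DP}, they proved that
\[
\tau=\frac{1}{4\cdot9^{\,n(m+n-r)-1}}
\]
is always valid.\footnote{The sum defining $f$ is printed in \cite{CSZ} with lower index $n-r+1$. The variational formula used there, and the requirement $f^{-1}(0)=\cS$, give the index $r+1$.} They noted that this exponent may be loose and asked for conditions that give a better one. Applying the general inequalities to a factorization $X=UV^\top$ gives $2^{-O(r(m+n))}$. Both exponents are exponentially small in the matrix size, even when there is only one equation.

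This paper determines the order of $\log(1/\tau^*)$. Put
\begin{equation}\label{eq:kappa}
\kappa:=\min\{l^2/r^2,\ l,\ rn\},\qquad \nu:=\min\{l,\ rm\}.
\end{equation}
Our main results, Theorems \ref{thm:upper} and \ref{thm:lower}, show that $\tau^*=1/4$ when $l\le r$, and that for an absolute constant $C_0$,
\[
\Big(\frac{2\nu}{\kappa}\Big)^{-C_0\kappa}\le\tau^*\le\Big(\frac{2\nu}{\kappa}\Big)^{-\kappa/768}
\qquad\text{when } l\ge3r \text{ and } r\le n/2 .
\]
The left inequality, which is the error bound, holds for all $l\ge r$ and all $r<n$. The two-sided estimate has four regimes.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l}
number of equations ($l\ge3r$) & $\log(1/\tau^*)$ up to absolute factors\\ \hline
$l\le r^2$ & $(l/r)^2\log(2r^2/l)$\\
$r^2\le l\le rn$ & $l$\\
$rn\le l\le rm$ & $rn\log(2l/(rn))$\\
$rm\le l$ & $rn\log(2m/n)$
\end{tabular}
\end{center}
In the first regime the exponent is much better than a count of either variables or equations would suggest. For example, $l=10r$ gives $\tau^*=r^{-\Theta(1)}$, whatever the size of the matrices.

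That regime requires most of the work. We split the equations into two groups. The first involves only $O(l/r)$ rows and columns of $X$, and therefore only $O(l^2/r^2)$ nonlinear variables. The second is well spread over the rows and columns. We solve it with the unused columns of the factors, after moving them at random inside a level set of the constraint map. This step also gives a checkable condition for a much better exponent (Theorem \ref{thm:spread}), of the kind requested in \cite{CSZ}.

\section{Notation and Preliminaries}

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_2$ the spectral norm. Singular values are listed in non-increasing order and extended by zeros. We write $\Pi_P$ for the orthogonal projector onto a subspace $P$, and $\cL:=\range\cA^*$, so that $\dim\cL\le l$. For a linear map $M$ and $t>0$, let $\nul_t(M)$ be the largest dimension of a subspace whose nonzero vectors satisfy $\|Mx\|<t\|x\|$. This is the number of eigenvalues of $(M^*M)^{1/2}$ below $t$. Unless called absolute, the positive constants $c$ and $C$ may depend on the data, the dimensions and a radius $R$, and may change from line to line.

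We use two standard facts from semi-algebraic geometry \cite{BCR,YC}. A positive semi-algebraic function of $t>0$ has the form $at^\rho(1+o(1))$ as $t\downarrow0$, with $a>0$ and $\rho$ rational. A bounded semi-algebraic set of dimension $d$ has finite $d$-dimensional Hausdorff measure. We also use the following two results.

\begin{lemma}[{\cite[Theorem 4.2]{DK}}]\label{lem:DK}
Let $G\ge0$ be a polynomial of degree at most $4$ on $\R^d$. For each $R>0$ there are $c,\epsilon>0$ such that $\|\nabla G(x)\|\ge c\,G(x)^{1-1/(4\cdot9^{d-1})}$ whenever $\|x\|\le R$ and $G(x)<\epsilon$.
\end{lemma}

\begin{lemma}[Two-homogeneous B\'ezout bound \cite{MS}]\label{lem:bezout}
Consider $h+j$ polynomial equations on $\mathbb C^h\times\mathbb C^j$, the $i$th having degree at most $d_i$ in the first group of variables and at most $e_i$ in the second. The number of isolated solutions is at most the coefficient of $\alpha^h\beta^j$ in $\prod_i(d_i\alpha+e_i\beta)$.
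\end{lemma}

For a width $s\ge1$, define the factorized constraint map
\[
F_s(x):=\cA(UV^\top)-b,\qquad x=(U,V)\in\R^{m\times s}\times\R^{n\times s}.
\]
We say that a map $F$ has \emph{order} $\theta\ge1$ if for each $R>0$ there are $C,\epsilon_0>0$ with the following property: whenever $\|x\|\le R$ and $\|F(x)\|\le\epsilon_0$, there is a zero of $F$ within distance $C\|F(x)\|^{1/\theta}$ of $x$.

\begin{lemma}\label{lem:transfer}
If $\cS\ne\emptyset$ and $F_r$ has order $\theta$, then $\tau=1/(2\theta)$ is valid.
\end{lemma}
\begin{proof}
Let $X\in\cK$, and write a best approximation of rank at most $r$ as $UV^\top$, with $\|U\|$ and $\|V\|$ bounded in terms of $\cK$. Then $\|X-UV^\top\|\le f(X)^{1/2}$ and $\|F_r(U,V)\|\le Cf(X)^{1/2}$. If $f(X)$ is below a fixed threshold, a nearby zero of $F_r$ gives a point of $\cS$ within $Cf(X)^{1/(2\theta)}$ of $X$. Above the threshold, \eqref{eq:EB} holds because $\dist(\cdot,\cS)$ is bounded on $\cK$.
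\end{proof}

\section{Deriving a First Error Bound}

We begin with a gradient inequality in which variables that enter only quadratically are cheap. For integers $k,j\ge0$ put
\[
N(k,j):=12^h\binom{h+j}{h},\qquad h=3k+6 .
\]
This number increases with $k$ and $j$, and $\log N(k,j)\le h\log(12e(1+j/h))$. The last expression also increases with $h$ and $j$. Hence, for $1\le\kappa\le\nu$ and $K\ge1$,
\begin{equation}\label{eq:N}
k\le K\kappa,\quad j\le K\nu\quad\Longrightarrow\quad\log\big(2N(k,j)\big)\le C_K\,\kappa\log(2\nu/\kappa),
\end{equation}
where $C_K$ depends only on $K$. Bounding a {\L}ojasiewicz exponent by the degree of an extremal curve is the method of \cite{Gw,DK}. Multihomogeneous counts were applied to low-rank linear matrices in \cite{HNS}.

\begin{lemma}\label{lem:grad}
Let $G(w,z)\ge0$ be a polynomial on $\R^k\times\R^j$ of total degree at most $4$ and of degree at most $2$ in $z$. Let $N=N(k,j)$. For each $R>0$ there are $c,\epsilon>0$ such that
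\[
\|\nabla G(x)\|\ge c\,G(x)^{1-1/(2N)}\quad\text{whenever }\|x\|\le R,\ G(x)<\epsilon .
\]
\end{lemma}
\begin{proof}
We may assume that $G$ vanishes somewhere, but not everywhere, on the ball. For small $t>0$ let
\[
\phi(t):=\min\{\|\nabla G(x)\|^2\mid \|x\|\le R,\ G(x)=t\}.
\]
This function is semi-algebraic. By Lemma \ref{lem:DK}, $\phi(t)=at^\rho(1+o(1))$ with $a>0$ and a rational $\rho<2$. Suppose that a nonzero complex polynomial $H$ of degree at most $N$ vanishes on the graph of $\phi$. Then two monomials of $H(t,\phi(t))$ have the same order in $t$, so the denominator of $\rho$ is at most $N$. Thus $\rho\le2-1/N$, which proves the lemma. The polynomials of degree at most $N$ form a finite-dimensional space, so it suffices to find a nonzero one that vanishes at any finitely many given points $(t_i,\phi(t_i))$.

Introduce $\xi=(w,g,u,\mu)\in\R^k\times\R^k\times\R\times\R$ and the $k+3$ polynomials
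\[
\Psi(t,\xi,z):=\big(G-t,\ \ \nabla_wG-g,\ \ \|g\|^2+\|\nabla_zG\|^2-\mu,\ \ \|w\|^2+\|z\|^2+u^2-R^2\big).
\]
They have total degree at most $6$ and degree at most $2$ in $z$. The real zero set of $\Psi(t_i,\cdot)$ is compact, and the minimum of $\mu$ on it is $\phi(t_i)$. Fix a closed ball containing these zero sets in its interior. For $\varepsilon>0$, minimize over this ball the functions
\[
\mu+\frac1{2\varepsilon}\|\Psi(t_i,\xi,z)\|^2-\langle v,(\xi,z)\rangle .
\]
By Sard's theorem we can choose $v$ with $\|v\|\le\varepsilon$ so that all critical points of all these functions are nondegenerate. As $\varepsilon\to0$, the minimizers accumulate only at minimizers of $\mu$ on the zero sets. They are therefore eventually interior, and their $\mu$-coordinates tend to $\phi(t_i)$. With $y=\Psi/\varepsilon$ and $t=t_i$, they solve
\begin{equation}\label{eq:crit}
\Psi=\varepsilon y,\qquad\nabla_{(\xi,z)}\big(\mu+\langle y,\Psi\rangle\big)=v .
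\end{equation}
At these solutions the Jacobian with respect to $(\xi,z,y)$ is nonsingular, because eliminating $y$ from it gives the Hessian of the minimized function.

Now regard \eqref{eq:crit} as $h+j-1$ equations in $(t,\xi,y)\in\mathbb C^h$ and $z\in\mathbb C^j$. The irreducible components through our solutions are curves on which $t$ is not constant. Let $\Gamma$ be the closure of their image in the $(t,\mu)$-plane. A generic line meets $\Gamma$ in $\deg\Gamma$ points. Each of them lifts to a point that lies on no other component, hence to an isolated solution of \eqref{eq:crit} together with the equation of the line. In this square system, the $j$ equations coming from $\nabla_z$ have bidegree at most $(6,1)$, and the other $h$ have bidegree at most $(6,2)$. Lemma \ref{lem:bezout} gives
\[
\deg\Gamma\le6^h\sum_i2^i\binom hi\binom ji\le N .
\]
Normalize an equation of $\Gamma$ to have coefficient vector of norm one, and let $\varepsilon\to0$ along a subsequence. The limit is the required polynomial.
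\end{proof}

Next we show that the multiplier at a proximal point is nearly of low rank. Similar counts of negative directions are used for Burer--Monteiro factorizations \cite{BVB} and in second-order open mapping theorems \cite[Chapter 20]{AS}.

\begin{lemma}\label{lem:prox}
Let $\lambda>0$, and let $x=(U,V)$ minimize $\|F_s(\cdot)\|+\lambda\|\cdot-x_0\|^2$, with $F_s(x)\ne0$. Put $y=F_s(x)/\|F_s(x)\|$ and $Y=\cA^*(y)$. Then
\[
\|(YV,Y^\top U)\|=2\lambda\|x-x_0\|,
\]
and the number $p$ of singular values of $Y$ exceeding $2\lambda$ satisfies $ps\le l-1$.
\end{lemma}
\begin{proof}
The identity is the first-order optimality condition. The directions $(H,K)$ with $DF_s(x)(H,K)\in\R y$ form a subspace of codimension at most $l-1$. For such a direction, the coefficient of $t^2$ in the objective at $x+t(H,K)$ is
\[
\langle Y,HK^\top\rangle+\lambda(\|H\|^2+\|K\|^2),
\]
so this quadratic form is nonnegative on the subspace. Let $u_i,v_i$ be the singular vectors of $Y$. For $H=\sum_{i\le p}u_ia_i^\top$ and $K=-\sum_{i\le p}v_ia_i^\top$ with $a_i\in\R^s$, the form equals $\sum_{i\le p}(2\lambda-\sigma_i(Y))\|a_i\|^2$. It is thus negative definite on a subspace of dimension $ps$.
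\end{proof}

\begin{proposition}\label{prop:small}
If $l\le s$ and $b\in\range\cA$, then $F_s$ has order $2$.
\end{proposition}
\begin{proof}
Choose $\lambda>0$ such that $\|\cA^*(y)\|_2>2\lambda$ for all unit vectors $y\in\range\cA$. Given $x_0$, let $x$ minimize $\|F_s(\cdot)\|+\lambda\|\cdot-x_0\|^2$. Then $\lambda\|x-x_0\|^2\le\|F_s(x_0)\|$. If $F_s(x)\ne0$, Lemma \ref{lem:prox} gives $s\le l-1$, a contradiction.
\end{proof}

For larger $l$, Lemma \ref{lem:prox} lets us apply the gradient inequality in only $4l$ variables.

\begin{proposition}\label{prop:first}
Suppose that the entries of $(U,V)$ are divided into groups $w$ and $z$, with at most $k$ and $j$ entries, such that $F_s$ is affine in $z$ for each fixed $w$. Then $F_s$ has order $2N$, where $N=N(\min\{k,4l\},\min\{j,4l\})$.
\end{proposition}
\begin{proof}
Write $F=F_s$ and $\alpha=1/N$. Fix $R$, and let $\lambda_0>0$ be a constant chosen below. For $\|x_0\|\le R$ and $\epsilon=\|F(x_0)\|$, let $x=(U,V)$ minimize $\|F(\cdot)\|^\alpha+\lambda_0\|\cdot-x_0\|^2$. Then
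\[
\delta:=\|F(x)\|\le\epsilon,\qquad\|x-x_0\|\le(\epsilon^\alpha/\lambda_0)^{1/2}.
\]
We take $\epsilon$ small enough that $\|x-x_0\|\le1$. It suffices to prove $\delta=0$, so suppose $\delta>0$. Since $t^\alpha\le\delta^\alpha+\alpha\delta^{\alpha-1}(t-\delta)$ for $t\ge0$, the point $x$ also minimizes $\|F(\cdot)\|+\lambda\|\cdot-x_0\|^2$ with $\lambda=N\lambda_0\delta^{1-\alpha}$. By Lemma \ref{lem:prox}, the corresponding multiplier splits as $Y=Y_1+Y_2$, where $s\cdot\rank Y_1\le l$ and $\|Y_2\|_2\le2\lambda$.

An affine subspace of codimension at most $2l$ contains a point of minimal $\ell_1$-norm with at most $2l$ nonzero coordinates, namely an extreme point of the set of minimizers. Choose such points, first $V'$ and then $U'$, in
\[
V+\{K\mid\cA(UK^\top)=0,\ Y_1K=0\},\qquad U+\{H\mid\cA(HV'^\top)=0,\ Y_1^\top H=0\}.
\]
Then $x'=(U',V')$ has at most $4l$ nonzero entries, $\|x'\|\le C$, and $F(x')=F(x)$. Moreover, $YV'=YV+Y_2(V'-V)$, and similarly for $Y^\top U'$. Hence $\|(YV',Y^\top U')\|\le C\lambda$.

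Let $G$ be the restriction of $\|F\|^2$ to the coordinate subspace given by the support of $x'$. The gradient of $\|F\|^2$ at $x'$ is $2\delta(YV',Y^\top U')$. For small $\epsilon$, Lemma \ref{lem:grad} therefore yields
\[
c\,\delta^{2-\alpha}\le\|\nabla G(x')\|\le C\delta\lambda=CN\lambda_0\,\delta^{2-\alpha}.
\]
There are finitely many coordinate subspaces, so $c$ and $C$ can be taken independent of $x_0$ and $\lambda_0$. Choosing $\lambda_0<c/(CN)$ gives a contradiction.
\end{proof}

If Lemma \ref{lem:DK} replaces Lemma \ref{lem:grad} in this proof, we obtain the valid exponent
\[
\tau=\frac1{8\cdot9^{\min\{4l,\,r(m+n)\}-1}} .
\]
This is larger than the exponent of \cite{CSZ} for every $r\le n/2$, including small dimensions.

\section{Improving the Bound for Few Equations}

Proposition \ref{prop:first} does not have the right order when $l$ is much smaller than $r^2$. To improve it, we single out the equations that concentrate on a few rows and columns. Lemmas \ref{lem:spread} and \ref{lem:round} and Theorem \ref{thm:spread} do not assume $m\ge n$.

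For subspaces $P\subset\R^m$ and $Q\subset\R^n$, let
\[
\cT(P,Q):=\{Y\in\R^{m\times n}\mid\Pi_{P^\perp}Y\Pi_{Q^\perp}=0\}.
\]
We call $\cL$ \emph{$\Delta$-spread}, where $\Delta>0$, if
\[
\dim\big(\cL\cap\cT(P,Q)\big)\le\Delta(\dim P+\dim Q)\quad\text{for all }P,Q .
\]
A sufficient condition is that an orthonormal basis $A_i$ of $\cL$ satisfies $\sum_iA_iA_i^\top\preceq\Delta I$ and $\sum_iA_i^\top A_i\preceq\Delta I$. Indeed, the dimension above is at most
\[
\sum_i\|\Pi_{\cT(P,Q)}A_i\|^2\le\sum_i\big(\|\Pi_PA_i\|^2+\|A_i\Pi_Q\|^2\big).
\]

The next lemma says that a spread space has few matrices of nearly low rank. Part (i) is the argument of Flanders \cite{Fl}. The spaces $\cT(P,Q)$ play a related role in comparisons of tensor ranks \cite{CM,AKZ}. Put $\omega(Y):=\det(I+Y^\top Y)^{1/2}$.

\begin{lemma}\label{lem:spread}
Let $\cL\neq\{0\}$ be $\Delta$-spread. There are $c_0,C>0$ such that the following statements hold.
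\begin{itemize}
\item[\rm(i)] For $j\ge1$, each subspace of $\cL$ of dimension greater than $2\Delta(j-1)$ contains some $Y\ne0$ with $\sigma_j(Y)\ge c_0\|Y\|$.
\item[\rm(ii)] If $0<\zeta\le1$ and the points of $\mathcal N\subset\cL$ are at mutual distance at least $1$, then $\sum_{Y\in\mathcal N}\omega(\zeta Y)^{-4\Delta}\le C\zeta^{-l}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $Y_0$ have maximal rank in the subspace, with column space $P$ and row space $Q$. For $Y$ in the subspace and small $t$, the Schur complement of the $P\times Q$ block of $Y_0+tY$ vanishes. It equals $t\Pi_{P^\perp}Y\Pi_{Q^\perp}+O(t^2)$, so the subspace lies in $\cT(P,Q)$. Its dimension is then at most $2\Delta\rank Y_0$, whence $\rank Y_0\ge j$. Compactness of the Grassmannians of $\cL$ gives a uniform $c_0$.

(ii) By compactness of the Grassmannians of $\R^m$ and $\R^n$, there is $c>0$ such that, for all $P,Q$, the map $Z\mapsto\Pi_{P^\perp}Z\Pi_{Q^\perp}$ on $\cL$ has $\nul_c\le\Delta(\dim P+\dim Q)$. For $Y\in\cL$ define
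\[
A=(I+YY^\top)^{-1/2},\qquad B=(I+Y^\top Y)^{-1/2},\qquad M_Y:\cL\ni Z\mapsto AZB .
\]
For $0<t\le1$, the matrices $A$ and $B$ have the same number $j(t)$ of eigenvalues below $t$. If $P$ and $Q$ are spanned by the corresponding eigenvectors, then $\|AZB\|\ge t^2\|\Pi_{P^\perp}Z\Pi_{Q^\perp}\|$. Hence $\nul_{ct^2}(M_Y)\le2\Delta j(t)$. Integrating against $dt/t$ on $(0,1]$ gives
\[
\frac12\sum_{i\le\dim\cL}\log^+\frac c{\sigma_i(M_Y)}\le2\Delta\log\omega(Y).
\]
So the product $J(Y)$ of these singular values is at least $c^{\dim\cL}\omega(Y)^{-4\Delta}$.

Let $\Gamma(Y)$ be the orthogonal projector onto the graph $\{(v,Yv)\mid v\in\R^n\}$. The columns of $E=\binom IYB$ and $E_\perp=\binom{-Y^\top}IA$ are orthonormal bases of the graph and its complement. Differentiating $\Gamma=EE^\top$ gives
\[
D\Gamma(Y)Z=E_\perp(AZB)E^\top+E(AZB)^\top E_\perp^\top,
\]
which has norm $\sqrt2\|M_YZ\|$. The map $\Gamma$ is injective, bounded and semi-algebraic. By the area formula, $\int_\cL J$ is a constant multiple of the $(\dim\cL)$-dimensional measure of $\Gamma(\cL)$, which is finite. Thus $\int_\cL\omega^{-4\Delta}<\infty$.

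Finally, $\log\omega$ is globally Lipschitz, and the open balls of radius $\zeta/2$ in $\cL$ about the points of $\zeta\mathcal N$ are disjoint. Comparing the sum with the integral over these balls proves (ii).
\end{proof}

We now fix a width $s$ and assume that
\begin{equation}\label{eq:hyp}
\cL\ne\{0\}\text{ is $\Delta$-spread with }\Delta=s/32,\qquad l\le s^2/32 .
\end{equation}
Our aim is to move $(U,V)$ slightly, without changing $\cA(UV^\top)$, until the equations can be solved linearly for one factor. The following notion measures progress. We call $V\in\R^{n\times s}$ \emph{$(d,\eta)$-regular} if
\[
\nul_\eta\big(\cL\ni Y\mapsto\Pi_{P^\perp}YV\big)\le4\Delta\dim P+d\quad\text{for every subspace }P\subset\R^m .
\]
Regularity of $U\in\R^{m\times s}$ is defined in the same way, using the maps $Y\mapsto\Pi_{Q^\perp}Y^\top U$ with $Q\subset\R^n$. Every factor is $(l,\eta)$-regular.

\begin{lemma}\label{lem:round}
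Assume \eqref{eq:hyp} and put $\gamma=108\,l/s+6$. For each $R\ge1$ there is $\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$, $0\le d\le l$ and $\|U\|,\|V\|\le R$, and let $U$ be $(d,\eta)$-regular. Then there is a $(d',\eta^\gamma)$-regular $V'$ such that
\[
\|V'-V\|\le\eta,\qquad\cA(UV'^\top)=\cA(UV^\top),\qquad
d'=\begin{cases}d/4,&d>s/4,\\0,&d\le s/4.\end{cases}
\]
The same holds with the roles of the factors exchanged.
\end{lemma}
\begin{proof}
Assume $\eta\le1/R$, and put $\zeta=\eta^3$ and $T=\eta^{-\gamma}$. Let
\[
W:=\{K\in\R^{n\times s}\mid\cA(UK^\top)=0\},\qquad\text{so that}\quad W^\perp=\{Y^\top U\mid Y\in\cL\}.
\]
Take $V'=V+\eta\xi$, with $\xi$ uniformly distributed in the unit ball of $W$. Only the regularity of $V'$ needs proof. It is automatic for subspaces $P$ with $4\Delta\dim P\ge l$. We therefore consider dimensions $i<l/(4\Delta)$, which satisfy $i\le s/4$ and $is\le8l$. All constants below are independent of $U,V,d,\eta$.

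\emph{Step 1: $W$ has many free directions.} Let $Q\subset\R^n$ be a subspace, and let $E\subset\R^s$ have codimension $i$. We claim that the map $W\ni K\mapsto\Pi_QK\Pi_E$ has at least
\[
(s-i-4\Delta)\dim Q-d
\]
singular values that are at least $\eta^2$.

Its adjoint is $\Pi_W$, restricted to the space of matrices $Z=\Pi_QZ\Pi_E$, which has dimension $(s-i)\dim Q$. Consider a subspace of such matrices on whose nonzero elements $\|\Pi_WZ\|<\eta^2\|Z\|$. Write $Z':=\Pi_{W^\perp}Z=Y_Z^\top U$, with $Y_Z\in\cL$ depending linearly on $Z$. For $Z\ne0$ we have $Z'\ne0$, so $Z\mapsto Y_Z$ is injective. The angle between $Z$ and $Z'$ has sine less than $\eta^2$. Hence
\[
\|\Pi_{Q^\perp}Y_Z^\top U\|\le\dist(Z',\R Z)<\eta^2\|Z'\|\le\eta\|Y_Z\| .
\]
By regularity of $U$, the subspace has dimension at most $4\Delta\dim Q+d$. The claim follows.

\emph{Step 2: a small-ball estimate.} Fix $E$ as above and $Y\in\cL$ with $\|Y\|=T$. Let $MK:=\eta YK\Pi_E$ for $K\in W$. For $u\ge1$, let $Q_u$ be spanned by the right singular vectors of $\zeta Y$ with singular value at least $u$. Then $\|MK\|\ge u\eta^{-2}\|\Pi_{Q_u}K\Pi_E\|$. By Step 1, $M$ has at least $(s-i-4\Delta)\dim Q_u-d$ singular values that are at least $u$. Note that $s-i-4\Delta\ge s/2+4\Delta$. Integrating against $du/u$ on $[1,\zeta T]$ gives
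\[
\prod_k\max\{1,\sigma_k(M)\}\ge c\,(\zeta T)^{-d}\,\omega(\zeta Y)^{s/2+4\Delta}.
\]
The event $\|YV\Pi_E+M\xi\|\le2R+3$ confines the coordinate of $\xi$ along the $k$th right singular vector of $M$ to an interval of length at most $C/\sigma_k(M)$. Therefore
\begin{equation}\label{eq:smallball}
\Pr\big(\|YV'\Pi_E\|\le2R+3\big)\le C(\zeta T)^d\,\omega(\zeta Y)^{-s/2-4\Delta}.
\end{equation}

\emph{Step 3: a union bound.} Define
\[
j:=\lceil2i+2d/s+1/2\rceil,\qquad\mathcal Y_i:=\{Y\in\cL\mid\|Y\|=T,\ \sigma_j(Y)\ge c_0T\}.
\]
Let $\mathcal B_i$ be the event that $\|YV'\Pi_E\|\le1$ for some $Y\in\mathcal Y_i$ and some $E$ of codimension $i$. It is empty if $j>\min\{m,n\}$. Otherwise, take a maximal $1$-separated subset $\mathcal N$ of $\mathcal Y_i$. Take also a $(1/T)$-net of the projectors $\Pi_E$ with at most $CT^{is}$ elements, which is possible because they form a compact manifold of dimension $i(s-i)$. Since $\|V'\|\le R+1$, on $\mathcal B_i$ the event in \eqref{eq:smallball} occurs for some pair from the two nets.

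For $Y\in\mathcal Y_i$ we have $\omega(\zeta Y)\ge(c_0\zeta T)^j$. Also $d-js/2\le-is-s/4$. Thus \eqref{eq:smallball} and Lemma \ref{lem:spread}(ii) give
\[
\Pr(\mathcal B_i)\le CT^{is}(\zeta T)^{-is-s/4}\sum_{Y\in\mathcal N}\omega(\zeta Y)^{-4\Delta}
\le C\zeta^{-9l}(\zeta T)^{-s/4}=C\zeta^{s/4},
\]
where we used $\zeta T=\zeta^{-36l/s-1}$. For small $\eta_0$ we can therefore choose $\xi$ outside all the events $\mathcal B_i$.

\emph{Step 4: regularity of $V'$.} Let $\dim P=i$. Suppose that $\|\Pi_{P^\perp}YV'\|<\|Y\|/T$ for all nonzero $Y$ in a subspace of $\cL$ of dimension greater than $2\Delta(j-1)$. By Lemma \ref{lem:spread}(i), this subspace contains some $Y\in\mathcal Y_i$. The matrix $\Pi_PYV'$ has rank at most $i$, so its kernel contains a subspace $E$ of codimension $i$. Then $\|YV'\Pi_E\|<1$, which has been excluded. Hence
\[
\nul_{1/T}(Y\mapsto\Pi_{P^\perp}YV')\le2\Delta(j-1).
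\]
If $d\le s/4$, then $j-1=2i$. Otherwise $j-1<2i+4d/s$. In both cases $2\Delta(j-1)\le4\Delta i+d'$. The last assertion of the lemma follows by transposition.
\end{proof}

Alternating between the two factors now gives an error bound for spread equations that is uniform in the right-hand side.

\begin{theorem}\label{thm:spread}
Assume \eqref{eq:hyp}, and put
\[
\theta_1:=1+\gamma^k,\qquad\gamma=108\,l/s+6,\qquad k=1+\lceil\log_4\max\{1,4l/s\}\rceil .
\]
Then $F_s$ has order $\theta_1$ for every $b\in\range\cA$, with constants $C,\epsilon_0$ independent of $b$. In particular, if \eqref{eq:hyp} holds with $s=r$ and $\cS\neq\emptyset$, then an exponent $\exp(-O(\log^2(2+l/r)))$ is valid.
\end{theorem}
\begin{proof}
Let $\|(U,V)\|\le R$, let $\epsilon=\|F_s(U,V)\|>0$ be small, and put $\eta=\epsilon^{1/\theta_1}$. Starting from the $(l,\eta)$-regular factor $U$, apply Lemma \ref{lem:round} $k$ times, alternating the roles of the factors and using the radius $R+1$. The point moves by at most $k\eta$, and $F_s$ does not change. After $k-1$ steps we have $d\le s/4$. So at the end one factor, say $V$, is $(0,\eta^{\gamma^k})$-regular.

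Taking $P=\{0\}$ gives $\|\cA^*(y)V\|\ge c\eta^{\gamma^k}\|y\|$ for all $y\in\range\cA$. Hence the linear map $H\mapsto\cA(HV^\top)$ has a right inverse on $\range\cA$ of norm at most $C\eta^{-\gamma^k}$. A change of $U$ of norm at most $C\epsilon\eta^{-\gamma^k}=C\eta$ removes the residual. No constant depends on $b$. The last assertion follows from Lemma \ref{lem:transfer}.
\end{proof}

We can now treat an arbitrary map $\cA$.

\begin{theorem}\label{thm:upper}
Let $m\ge n>r\ge1$ and $\cS\ne\emptyset$, and define $\kappa,\nu$ by \eqref{eq:kappa}. For every compact set $\cK$ there is $c>0$ such that
\[
c\cdot\dist(X,\cS)\le f(X)^\tau\quad\text{for all }X\in\cK,
\]
where $\tau=1/4$ if $l\le r$, and $\tau=(2\nu/\kappa)^{-C_0\kappa}$ if $l\ge r$. Here $C_0$ is an absolute constant.
\end{theorem}
\begin{proof}
The case $l\le r$ follows from Proposition \ref{prop:small} and Lemma \ref{lem:transfer}. Let $l\ge r$, so that $1\le\kappa\le\nu$. By Lemma \ref{lem:transfer}, it suffices to show that $F_r$ has an order $\theta$ with $\log\theta=O(\kappa\log(2\nu/\kappa))$. All implied constants in this proof are absolute.

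If $l>r^2/128$, then $\min\{l,rn\}\le128\kappa$. Proposition \ref{prop:first} with $w=V$ and $z=U$, together with \eqref{eq:N}, gives the claim.

Suppose now that $l\le r^2/128$, so that $\kappa=l^2/r^2$ and $\nu=l$. Put $s=\lceil r/2\rceil$ and $\Delta=s/32$, and note that $l\le s^2/32$. Choose $P,Q$ to maximize
\[
\dim\big(\cL\cap\cT(P,Q)\big)-\Delta(\dim P+\dim Q).
\]
The maximum is nonnegative, so
\[
q:=\dim P+\dim Q\le l/\Delta\le64\,l/r\le r/2 .
\]
In particular $q+s\le r$. The space $\bar\cL:=\Pi_{P^\perp}\cL\,\Pi_{Q^\perp}$, regarded as a space of maps from $Q^\perp$ to $P^\perp$, is $\Delta$-spread. Indeed, for $P'\subset P^\perp$ and $Q'\subset Q^\perp$, maximality gives
\begin{align*}
\dim\big(\bar\cL\cap\cT(P',Q')\big)&=\dim\big(\cL\cap\cT(P+P',Q+Q')\big)-\dim\big(\cL\cap\cT(P,Q)\big)\\
&\le\Delta(\dim P'+\dim Q').
\end{align*}

After orthogonal changes of coordinates, $P$ and $Q$ are spanned by the first coordinate vectors. Partition $X$ into blocks $X_{11},X_{12},X_{21},X_{22}$, and partition $U=\binom{U_1}{U_2}$ and $V=\binom{V_1}{V_2}$, accordingly. Extend a basis of $\cL\cap\cT(P,Q)$ to a basis of $\cL$. Since $b\in\range\cA$, this replaces $\cA(X)=b$ by an equivalent system
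\[
\cA_0(X)=b_0,\qquad\cA_1(X)=b_1,
\]
whose residual has comparable norm. The map $\cA_0$ does not depend on $X_{22}$. The restriction $\bar\cA$ of $\cA_1$ to the block $X_{22}$ is surjective, and $\range\bar\cA^*=\bar\cL$. If either group of equations is empty, we omit the corresponding step below.

Let $\|(U,V)\|\le R$, with small residual $\epsilon$. The matrices $U_1$ and $V_1$ have $q$ rows in total. After multiplying $U$ and $V$ on the right by the same orthogonal matrix, we may assume that $U_1$ and $V_1$ vanish outside their first $q$ columns. Then $\cA_0(UV^\top)$ depends only on the first $q$ columns of $U$ and $V$. As a function of these columns, it becomes affine once the $q^2$ entries belonging to $U_1$ and $V_1$ are fixed. Apply Proposition \ref{prop:first} to the fixed pair $(\cA_0,b_0)$ at width $q$. It shows that we can solve the first group of equations by moving these columns by at most $C\epsilon^{1/\theta_0}$, where $\theta_0=2N(q^2,4l)$.

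The residual of the second group is now at most $C\epsilon^{1/\theta_0}$. We remove it by changing only the last $s$ columns of $U_2$ and $V_2$. The last $s$ columns of $U_1$ and $V_1$ are zero, so this changes only $X_{22}$ and preserves the first group. What must be solved is an equation $\bar\cA(\tilde U\tilde V^\top)=\bar b$ of width $s$, where $\bar b$ depends on the current point. Theorem \ref{thm:spread} is uniform in $\bar b$, so a move of size $C\epsilon^{1/(\theta_0\theta_1)}$ suffices.

Thus $F_r$ has order $\theta_0\theta_1$. Since $q^2\le4096\kappa$, \eqref{eq:N} gives $\log\theta_0=O(\kappa\log(2\nu/\kappa))$. Finally, $\log\theta_1=O(\log^2(2+l/r))=O(\kappa)$.
\end{proof}

\section{Showing That the Order Is Sharp}

The classical examples with large {\L}ojasiewicz exponent are chains $x_{e+1}=x_e^D$; see \cite{Ko}. We place a long chain inside one matrix product, ordering the variables so that unwanted terms have higher order. The idea is related to Strassen's degeneration of matrix multiplication to independent scalar products \cite{St}.

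\begin{proposition}\label{prop:chain}
Let $a,h\ge1$ and $D\ge2$ be integers, and put $M=(D-1)(a+h-1)$. If
\[
a\le r,\qquad h\le n-r,\qquad M\le m-r,\qquad(a+h)r+aM\le l,
\]
then $\tau^*(m,n,r,l)\le1/(2D^{ah})$.
\end{proposition}
\begin{proof}
Number the pairs $(k,j)$, with $1\le k\le a$ and $1\le j\le h$, from $1$ to $E:=ah$ so that $k+2j$ is non-decreasing. Let $[k,j]$ be the number of $(k,j)$. Introduce variables $x_{e,p}$ for $1\le e\le E$ and $1\le p\le D-1$, with the conventions $x_{e,D}:=x_{e+1,1}$ and $x_{E+1,1}:=0$. Consider the $(a+M)\times(a+h)$ matrices
\[
Z=\begin{pmatrix}I_a&B\\L&W\end{pmatrix},
\]
where $L$ and $W$ are each stacked from $D-1$ blocks $L^{(p)}$ and $W^{(p)}$ with $a+h-1$ rows. For all $k,j,p$ we require
\[
B_{kj}=x_{[k,j],1},\qquad L^{(p)}_{k+j-1,\,k}=x_{[k,j],p},\qquad W^{(p)}_{k+j-1,\,j}=x_{[k,j],p+1}.
\]
The other entries of $L$ are zero, and the other entries of $W$ are free. Identify the variables with their entries in $L$. This affine space is then defined by $a(a+h+M)$ equations: $a^2$ for the identity block, $ah$ for $B$, $aM-(D-1)ah$ for the zeros of $L$, and $(D-1)ah$ for $W$.

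The condition $\rank Z\le a$ means $W=LB$. On the constrained entries of $W$, with $e=[k,j]$, it reads
\begin{equation}\label{eq:chain}
x_{e,p+1}=x_{e,p}\,x_{e,1}+\sum_{d\ne0}x_{[k+d,\,j-d],\,p}\;x_{[k+d,\,j],\,1},
\end{equation}
where the sum runs over those $d$ for which both pairs exist. The ordering function takes the values $k+2j-d$ and $k+2j+d$ at these two pairs. So in every term of the sum, one of the pairs has number greater than $e$.

Omit the last equation, the one with $(e,p)=(E,D-1)$. By the implicit function theorem, the solutions of the others near $0$ form one analytic curve parametrized by $t=x_{1,1}$. To identify it, substitute $x_{e,p}=t^{pD^{e-1}}\xi_{e,p}$ with $\xi_{1,1}=1$. Every term of the sum in \eqref{eq:chain} has order greater than $D^e\ge(p+1)D^{e-1}$ in $t$. After division by $t^{(p+1)D^{e-1}}$, the equations become
\[
\xi_{e,p+1}=\xi_{e,p}\,\xi_{e,1}+t\cdot(\text{a polynomial in }t,\xi).
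\]
At $t=0$ they are solved by $\xi\equiv1$, and the Jacobian is triangular with unit diagonal. The curve is therefore $x_{e,p}(t)=t^{pD^{e-1}}(1+O(t))$. On it, the omitted equation has left side $0$ and right side $t^{D^E}(1+O(t))$. In particular, $x=0$ is an isolated solution of \eqref{eq:chain}. Let $Z(t)$ be the matrix built from $x(t)$ with $W=LB$.

Now let $Z$ be the top left block of $X\in\R^{m\times n}$, and require the $(r-a)\times(a+h)$ block directly below it to vanish. This brings the number of equations to $(a+h)r+aM$, and we add zero equations to reach $l$. The matrices
\[
X(t):=\operatorname{diag}\big(Z(t),\,I_{r-a},\,0\big)
\]
have rank $r$, with $X(0)\in\cS$ and $f(X(t))\le t^{2D^E}$ for small $t>0$.

If $X\in\cS$ is near $X(0)$, its leading $(r+M)\times(r+h)$ submatrix is block triangular, with diagonal blocks $Z$ and an invertible matrix of size $r-a$. Hence $\rank Z\le a$, which forces $x=0$. Since $x_{1,1}(t)=t$, it follows that $\dist(X(t),\cS)\ge t$ for small $t>0$. Thus \eqref{eq:EB} requires $2D^E\tau\le1$.
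\end{proof}

It remains to choose the parameters.

\begin{theorem}\label{thm:lower}
Let $m\ge n>r\ge1$.
\begin{itemize}
\item[\rm(i)] If $1\le l\le r$, then $\tau^*=1/4$.
\item[\rm(ii)] If $l\ge3r$ and $r\le n/2$, then $(2\nu/\kappa)^{-C_0\kappa}\le\tau^*\le(2\nu/\kappa)^{-\kappa/768}$.
\end{itemize}
\end{theorem}
\begin{proof}
The lower estimates for $\tau^*$ are Theorem \ref{thm:upper}.

(i) Take the single equation $X_{r+1,r+1}=0$. Let $X(t)$ have leading block $\left(\begin{smallmatrix}I_r&te_1\\te_1^\top&t^2\end{smallmatrix}\right)$ and zeros elsewhere, so that $f(X(t))=t^4/2$. Suppose that $X\in\cS$ is within $t/4$ of $X(t)$, and write its leading block as $\left(\begin{smallmatrix}A&u\\v^\top&0\end{smallmatrix}\right)$. The rank constraint gives $v^\top A^{-1}u=0$. But $v^\top u\ge7t^2/16$ and $A^{-1}=I+O(t)$, which is a contradiction for small $t>0$. Hence $\dist(X(t),\cS)\ge t/4$ and $\tau^*\le1/4$.

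(ii) Put $\alpha=\min\{r,l/r\}$, $\beta=\min\{n,l/r\}$ and $\mu=\nu/\alpha$. Then
\[
\kappa=\alpha\beta,\qquad\nu/\kappa=\mu/\beta,\qquad1\le\alpha\le\beta\le\mu\le\min\{m,l\},\qquad\beta\ge2 .
\]
If $\beta<16$, apply Proposition \ref{prop:chain} with $a=h=1$ and $D=1+\min\{m-r,\,l-2r\}$. Here $D\ge1+\mu/3$, so $D^3\ge\mu\ge2\mu/\beta$. Since $\kappa<256$, we get $D\ge(2\nu/\kappa)^{\kappa/768}$.

If $\beta\ge16$, take
\[
a=\lceil\alpha/16\rceil,\qquad h=\lceil\beta/16\rceil,\qquad D=1+\lfloor2\mu/\beta\rfloor .
\]
Then $a\le\alpha\le r$ and $a\le h\le\beta/8\le n-r$. Moreover, $M\le\mu/2\le m-r$ and
\[
(a+h)r+aM\le\beta r/4+\alpha\mu/2\le l .
\]
So Proposition \ref{prop:chain} applies, and $D^{ah}\ge(2\nu/\kappa)^{\kappa/256}$.
\end{proof}

\section{Conclusion}

We have shown that $\log(1/\tau^*)$ has order $\kappa\log(2\nu/\kappa)$ whenever $r\le n/2$ and $l\ge3r$, and that $\tau^*=1/4$ whenever $l\le r$. For $3r\le l\le r^2$ the governing quantity is $l^2/r^2$, so a larger rank bound improves the worst case. For spread equations, Theorem \ref{thm:spread} gives a much larger exponent.

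Two ranges remain open. For $r<l<3r$, and for $r>n/2$ with $l>r$, the error bound of Theorem \ref{thm:upper} holds, but we have not shown that its order is optimal throughout. In the first range it gives a polynomially small exponent. Proposition \ref{prop:chain} shows that this is the right behavior when $m\ge2r$ and $l\ge(2+\epsilon)r$ for a fixed $\epsilon>0$. The absolute constants in Theorem \ref{thm:lower} have not been optimized.

\end{document}
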